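\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amsthm,amssymb,bbm,enumerate,hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\llambda}{\boldsymbol{\lambda}}
\newcommand{\aalpha}{\boldsymbol{\alpha}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\renewcommand{\v}{\mathbf{v}}
\renewcommand{\u}{\mathbf{u}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The price of joint updates in\\ spike-timing-dependent Hebbian learning}
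\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spike-timing-dependent Hebbian learning allows a neuron to find its most active input. To rank all $d$ inputs, Dexheimer, Gaudlitz and Schmidt-Hieber couple $d$ output neurons as in Sanger's rule. They prove convergence if the neurons are trained one after another and leave the case of joint updates open. We determine its complexity. For fixed $d\ge3$ and firing rates separated by $\Delta$, the worst-case number of spikes under the best non-increasing choice of the $d$ learning rates is of exact order $\Delta^{-d}\log^{d-1}(1/\Delta)$. The same rule needs only $\mathcal O(\Delta^{-2}\log(1/\Delta))$ spikes if the neurons start learning at different times. The obstruction is a bias and persists for vanishing learning rates: for equal initial weights and close firing rates, the second output neuron selects the \emph{least} active input with probability tending to one.
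\end{abstract}

\section{Introduction}

Under Hebbian \emph{spike-timing-dependent plasticity (STDP)}, the synapses of a neuron compete and only few of them prevail. \citet{DGS} turned this observation into a theorem. They view a multiplicative STDP rule as noisy gradient descent and show that one output neuron, started from equal weights, selects the most active of its $d$ inputs with high probability.

A single neuron says nothing about the other inputs. Section~4 of \citep{DGS} therefore introduces a layer of $d$ output neurons, of which the $j$\textsuperscript{th} should select the $j$\textsuperscript{th} most active input. All neurons learn at once, with decreasing learning rates, and each removes from its update the directions of the weight vectors preceding it. In the simulations of \citep{DGS} this algorithm sometimes returns a wrong order, and smaller learning rates are suggested as a remedy. A guarantee is proved only for a sequential variant \citep[Appendix A.5]{DGS}. For fixed $d$ and gap $\Delta$, that variant uses $\mathcal O(\Delta^{-4})$ spikes.

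We show that no guarantee polynomial in $d$ and $1/\Delta$ extends to the joint algorithm, and we find the rate that does hold. While neuron $j$ is still undecided, its weight vector is large on all strong inputs, including input $j+1$. Removing this direction pushes neuron $j+1$ away from the very input it should select. Hebbian reinforcement then makes the error permanent. To avoid this, neuron $j+1$ has to be slower than neuron $j$ by a factor of about $\Delta$, and these factors multiply along the layer.

Our contributions are:
\begin{enumerate}
\item \textbf{Slow learning can reverse the order.} For every fixed ratio $\alpha_2/\alpha_1<1$ of the first two learning rates, we exhibit an open set of firing rates on which the second neuron selects the least active input with probability tending to one as $\alpha_1\to0$.
\item \textbf{A lower bound with exponent $d$.} However the non-increasing learning rates are tuned, the algorithm needs at least of order $\Delta^{-d}\log^{d-1}(1/\Delta)$ spikes.
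\item \textbf{A matching upper bound.} We prove that the joint algorithm converges, and that suitable learning rates attain the lower bound up to a constant factor. Delaying the onset of learning reduces the exponent from $d$ to $2$.
\end{enumerate}

\subsection*{Related literature}

The closest work is \citep{DGS}, from which we take the model and the algorithm. We are not aware of an earlier upper or lower bound for its joint updates. The coupling goes back to the rule of \citet{Sanger} for principal component analysis (PCA). For a parallel deflation scheme in PCA, \citet{Liao} prove that each component starts to converge after an additive delay. There, a later component recovers from the early errors of its predecessors. For STDP every corner of the simplex is a local minimum of the loss \citep[Lemma 2.1]{DGS}, so such errors persist, and we find that the delays become multiplicative. Competition between simultaneously learned components also occurs in online independent component analysis \citep{Genc}. The effect of subtractive constraints on a single Hebbian neuron is studied in \citep{MillerMacKay}. Exponential lower bounds for gradient descent on other non-convex problems are given in \citep{Du,Shamir}.

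Without the additive noise, the single-neuron rule is a P\'olya urn with exponential feedback, see \citep{Gottfried}. The idea of stopping a noisy gradient scheme when it leaves a favourable region is taken from \citep{Mertikopoulos,DGS}. We also use the ODE method of stochastic approximation \citep{KushnerYin}. Separating time scales is a standard way to obtain convergence of coupled recursions \citep{Borkar}. Our lower bound shows how much separation is necessary here.

\subsection{Notation}

We write $\e_1,\dots,\e_d$ for the standard basis, $\ones$ for the all-ones vector, $\mathbb I$ for the identity matrix, $\odot$ for the entrywise product, $\|\cdot\|$ for the Euclidean or operator norm and $(\cdot)_+$ for the entrywise positive part. Throughout, $d\ge3$ is fixed. Positive constants $c,C$ may change from line to line. They may depend on $d$ and on other parameters declared as given, but never on $\Delta$ or on the learning rates. The symbols $o_\P$ and $\mathcal O_\P$ denote orders in probability.

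\subsection{The joint learning rule}

The inputs have firing rates $\lambda_1>\dots>\lambda_d>0$. After $k$ postsynaptic spikes, output neuron $j$ has weights $\w_j(k)=(w_{j,l}(k))_{l\le d}$ and spike-triggering probabilities
\[
\p_j(k)=\frac{\llambda\odot\w_j(k)}{\llambda^\top\w_j(k)}.
\]
Let $\mathcal F_k$ contain the history of the first $k$ steps. Given $\mathcal F_k$, let $\mathbf B_j(k)$ equal $\e_l$ with probability $p_{j,l}(k)$, and let $\mathbf Z_j(k)\sim\operatorname{Unif}([-1,1]^d)$ be independent of it. The dependence between different output neurons is arbitrary. With $\mathbf Y_j=\mathbf B_j+\mathbf Z_j$ and $\u_i=\w_i/\|\w_i\|$, Algorithm~1 of \citep{DGS} is\footnote{Line 5 of the printed algorithm omits the summand $\w_j(k)$. We follow the accompanying text, according to which the first neuron obeys the single-neuron rule and the projections act on the weight change.}
\begin{equation}\label{eq:rule}
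\w_j(k+1)=\w_j(k)+\alpha_j\Big(\mathbb I-\sum_{i<j}\u_i(k)\u_i(k)^\top\Big)\big(\w_j(k)\odot\mathbf Y_j(k)\big),\qquad j=1,\dots,d.
\end{equation}
As in \citep{DGS}, the learning rates $\aalpha$ are ordered. We always assume
\begin{equation}\label{eq:order}
\frac1{4d}\ge\alpha_1\ge\dots\ge\alpha_d>0 .
\end{equation}

The right-hand side of \eqref{eq:rule} can have negative entries, in which case the algorithm is no longer defined. We continue it by \emph{pruning}: a weight that would become non-positive is set to zero and stays there. One step moves $\w_j$ by at most $2d\alpha_j\|\w_j\|\le\|\w_j\|/2$, so $\w_j$ never vanishes. No pruning occurs on the event in our upper bound, Theorem~\ref{thm:upper}. The lower bounds remain true if every run with pruning is counted as a failure.

\section{The complexity of joint learning}

\subsection{Slow learning can reverse the order}\label{sec:example}

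The first result shows that reducing all learning rates by a common factor does not make the algorithm consistent.

\begin{theorem}\label{thm:example}
Given $\beta\in(0,1)$, there is $h>0$ with the following property. If $1+h\ge\lambda_1>\dots>\lambda_d\ge1$, all initial weights equal $1$ and $\alpha_2=\beta\alpha_1$, then
\[
\lim_{\alpha_1\to0}\P\big(\p_1(k)\to\e_1\text{ and }\p_2(k)\to\e_d\text{ as }k\to\infty\big)=1 .
\]
\end{theorem}

\begin{remark}
The simulations in \citep{DGS} use equal initial weights and $\beta=3/4$. For this ratio, in the mean dynamic and in the limit $h\to0$, all differences $\lambda_lw_{2,l}-\lambda_dw_{2,d}$ at time $t=\alpha_1k$ equal their initial values multiplied by
\[
E(t)=\tfrac32e^{t/d}-\tfrac12e^{3t/(2d)},
\]
see \eqref{eq:E}. This factor changes sign at $t=d\log9$. From then on, the second neuron sees the inputs in reverse order.
\end{remark}

\subsection{Lower bound}\label{sec:lower}

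We now allow the learning rates to be tuned to the gap. For $0<\Delta\le1/(d-1)$ and $\rho\in[0,1/2]$, let $\mathcal C(\Delta,\rho)$ be the set of \emph{instances} $(\llambda,\w_1(0),\dots,\w_d(0))$ with $\llambda\in[1,2]^d$ and
\[
|w_{j,l}(0)-1|\le\rho,\qquad \lambda_l-\lambda_{l+1}\ge\Delta,\qquad \lambda_lw_{j,l}(0)-\lambda_{l+1}w_{j,l+1}(0)\ge\Delta
\]
for all admissible $j,l$. The initial weights are thus equal up to the tolerance $\rho$, and every neuron initially sees the inputs in the correct order. These instances satisfy the assumptions of the sequential guarantee in \citep{DGS}, with probability gap at least $\Delta/(3d)$.

The \emph{sorting time} of an instance is
\[
\inf\Big\{k:\ \P\Big(\min_{j}p_{j,j}(k)\ge\tfrac34\Big)\ge\tfrac23\Big\}.
\]
We say that $\aalpha$ \emph{sorts} the instance if this time is finite. Let $K(\aalpha,\Delta,\rho)\le\infty$ be the supremum of the sorting times over $\mathcal C(\Delta,\rho)$.

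\begin{theorem}\label{thm:lower}
\begin{enumerate}[(a)]
\item Given $\rho\in(0,1/2]$, there are $c,C,\Delta_0>0$ such that the following holds for $\Delta\le\Delta_0$. If $\aalpha$ sorts every instance in $\mathcal C(\Delta,\rho)$, then
\[
\alpha_1\le C\Delta^2\qquad\text{and}\qquad\frac{\alpha_{j+1}}{\alpha_j}\le\frac{C\Delta}{\log(1/\Delta)},\quad j=1,\dots,d-2 .
\]
Moreover, all learning rates satisfying \eqref{eq:order} have
\[
K(\aalpha,\Delta,\rho)\ge c\,\Delta^{-d}\log^{d-1}(1/\Delta).
\]
\item Given $\gamma\in(0,1)$, there are $c,C,\Delta_0>0$ such that the following holds if $\Delta\le\Delta_0$ and $\alpha_{j+1}\le(1-\gamma)\alpha_j$ for $j\le d-2$. If $\aalpha$ sorts every instance in $\mathcal C(\Delta,0)$, then $\alpha_1\le C\Delta^2$ and $\alpha_{j+1}\le C\Delta\alpha_j$ for $j\le d-2$. In any case,
\[
K(\aalpha,\Delta,0)\ge c\,\Delta^{-d}\log(1/\Delta).
\]
\end{enumerate}
\end{theorem}

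The tolerance in (a) can be arbitrarily small. Part (b) shows that the exponent $d$ also appears if all initial weights are exactly equal. The proof is in Appendix~\ref{app:lower} and consists of the following steps.
\begin{enumerate}
\item A lead of size $\delta$ is permanent with high probability if the learning rate is small compared with $\delta^2$ and the remaining disturbance by earlier neurons is small compared with $\delta$. This holds for wrong leaders as well as for correct ones.
\item For the first neuron, the noise accumulated while it decides has size $\sqrt{\alpha_1}$. This forces $\alpha_1=\mathcal O(\Delta^2)$.
\item By induction, neurons $1,\dots,j-1$ are so much faster than neuron $j$ that they merely freeze the first $j-1$ coordinates. It remains to study neurons $j$ and $j+1$ and the ratio $\beta=\alpha_{j+1}/\alpha_j$.
\item If $\beta$ is of order one, we linearise the mean dynamic around equal firing rates $\lambda_j=\dots=\lambda_d$. Neuron $j+1$ either reverses the order of these inputs or loses its synapse to input $j+1$.
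\item If $\beta$ is small, neuron $j+1$ barely moves while neuron $j$ decides. It still collects a bias of order $\beta$ towards input $d$, and of order $\beta\log(1/\Delta)$ if the initial weights may differ. This bias must not exceed the order of the gap.
\end{enumerate}

\subsection{Matching upper bound}\label{sec:upper}

Up to constants, the necessary conditions in Theorem~\ref{thm:lower}(a) are sufficient for the first $d-1$ neurons. The last neuron has no competing input left and needs less separation.

\begin{theorem}\label{thm:upper}
Given $\epsilon\in(0,1)$, there are $c,C,\theta>0$ with the following property. Assume
\[
\alpha_1\le c\Delta^2,\qquad\frac{\alpha_{j+1}}{\alpha_j}\le\frac{c\Delta}{\log(1/\Delta)}\quad(j\le d-2),\qquad\frac{\alpha_d}{\alpha_{d-1}}\le\frac{c}{\log(1/\Delta)}.
\]
Then, for every instance in $\mathcal C(\Delta,1/2)$, with probability at least $1-\epsilon$ no weight is ever pruned and, for all $k\ge0$,
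\[
\|\p_j(k)-\e_j\|_1\le\frac C\Delta e^{-\theta\alpha_jk}\quad(j<d),\qquad\|\p_d(k)-\e_d\|_1\le Ce^{-\theta\alpha_dk}.
\]
\end{theorem}

Take $\epsilon=1/3$ and the largest learning rates allowed. Then both $\log(1/\Delta)/\alpha_{d-1}$ and $1/\alpha_d$ are of order $\Delta^{-d}\log^{d-1}(1/\Delta)$. Together with Theorem~\ref{thm:lower}, this gives for every $\rho\in(0,1/2]$
\begin{equation}\label{eq:minimax}
\inf_{\aalpha}K(\aalpha,\Delta,\rho)\asymp\Delta^{-d}\log^{d-1}(1/\Delta)\qquad\text{as }\Delta\to0,
\end{equation}
where the infimum is over all learning rates satisfying \eqref{eq:order}.

\section{Delayed onset of learning}\label{sec:delay}

The rate in \eqref{eq:minimax} is caused by the common starting time. Suppose that neuron $j$ keeps its initial weights until step $(j-1)K_0$ and follows \eqref{eq:rule} from then on. In contrast to the sequential algorithm of \citep{DGS}, no weight vector is rounded or reset, and no neuron stops learning.

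\begin{proposition}\label{prop:delay}
Given $\epsilon\in(0,1)$, there are $c,C>0$ with the following property. Let all learning rates equal $\alpha\le c\Delta^2$ and let $K_0\ge C\alpha^{-1}\log(1/\Delta)$. Then, for every instance in $\mathcal C(\Delta,1/2)$, with probability at least $1-\epsilon$,
\[
\max_j\|\p_j(k)-\e_j\|_1\le\Delta e^{-c\alpha(k-dK_0)}\qquad\text{for all }k\ge dK_0 .
\]
In particular, $\mathcal O(\Delta^{-2}\log(1/\Delta))$ spikes suffice.
\end{proposition}

\section{Discussion and limitations}

\textbf{Dependence on the dimension.} We determine the dependence on $\Delta$ for each $d$. This excludes any bound polynomial in $d$ and $1/\Delta$. The constants in the lower bound come from a compactness argument, and we do not track their dependence on $d$.

\textbf{Exactly equal weights.} For $\rho=0$, our bounds differ by the factor $\log^{d-2}(1/\Delta)$. They also do not cover ratios $\alpha_{j+1}/\alpha_j$ that tend to one as $\Delta\to0$. By Theorem~\ref{thm:lower}(a), any gain from such a tuning disappears under an arbitrarily small tolerance in the initial weights.

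\textbf{Other algorithms.} The lower bound concerns \eqref{eq:rule} with constant, ordered learning rates. Proposition~\ref{prop:delay} shows that it fails for time-dependent ones. We have not studied unordered learning rates or the regrowth of pruned synapses.

\appendix
\section{Technical Appendix}

All firing rates below lie in $[1,2]$ and all initial weights in $[1/2,3/2]$. Define
\[
\v_j=\llambda\odot\w_j,\qquad V_j=\ones^\top\v_j,\qquad m_j(k)=\sum_{i<j}\big(1-p_{i,i}(k)\big).
\]
The quantity $m_j\le d$ measures the misalignment of the neurons preceding $j$. Since a step moves $\w_j$ by at most $2d\alpha_j\|\w_j\|$,
\begin{equation}\label{eq:apriori}
\|\v_j(k+1)-\v_j(k)\|_1\le C\alpha_jV_j(k),\qquad ce^{-C\alpha_jk}\le V_j(k)\le Ce^{C\alpha_jk}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:proj}
\|\u_i\u_i^\top-\e_i\e_i^\top\|=(1-u_{i,i}^2)^{1/2}\le\frac{\sum_{l\ne i}v_{i,l}}{\|\w_i\|}\le2\sqrt d\,(1-p_{i,i}).
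\end{equation}
Inserting this into \eqref{eq:rule} gives
\begin{equation}\label{eq:one}
v_{j,l}(k+1)=v_{j,l}(k)\big(1+\alpha_j\1_{l\ge j}Y_{j,l}(k)\big)+\mathcal O\big(\alpha_jV_j(k)m_j(k)\big).
\end{equation}
The main term is non-negative and vanishes if $v_{j,l}(k)=0$. Pruning can therefore only reduce the error, and \eqref{eq:one} holds at every step.

\subsection{Persistence of a lead}

\begin{lemma}\label{lem:lock}
Given $\epsilon\in(0,1)$ and $L\ge1$, there is $c_*\in(0,1)$ with the following property. Let $j\le b\le d$, $\delta\in(0,1/2]$, $\sigma\in(0,L]$, $\theta\in(0,c_*]$ and $\alpha_j\le c_*\delta^2$, and let $\tau$ be a bounded stopping time. Put $R_l=v_{j,l}/v_{j,b}$ and $\mathcal A=\{j,\dots,d\}\setminus\{b\}$. Outside an event of probability at most $\epsilon$, the conditions
\begin{equation}\label{eq:lockass}
\sum_{l\ne b}R_l(\tau)\le\sigma,\qquad R_l(\tau)\le1-\delta\ \ (l\in\mathcal A),\qquad\alpha_j\sum_{k\ge\tau}e^{\theta\alpha_j(k-\tau)}m_j(k)\le c_*\delta\sigma
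\end{equation}
imply, for all $k\ge\tau$, that $R_l(k)<1$ for $l\in\mathcal A$ and
\[
\Phi(k):=\sum_{l<j}R_l(k)+\sum_{l\in\mathcal A}\big(1-R_l(\tau)\big)\frac{R_l(k)}{1-R_l(k)}\le\frac{2\sigma}\epsilon e^{-\theta\alpha_j(k-\tau)}.
\]
In particular, they imply $p_{j,b}(k)\ge(d+2L/\epsilon)^{-1}$ and $1-p_{j,b}(k)\le\frac{2\sigma}{\epsilon\delta}e^{-\theta\alpha_j(k-\tau)}$.
\end{lemma}

\begin{proof}
We drop the neuron index and condition on $\mathcal F_\tau$, assuming the first two conditions in \eqref{eq:lockass}. Then $\Phi(\tau)\le\sigma$. Set $\Phi=\infty$ if $v_b=0$ or if $R_l\ge1$ for some $l\in\mathcal A$. Write $A=2L/\epsilon$, $\delta_l=1-R_l(\tau)$ and $f(R)=R/(1-R)$. The constants $C$ in this proof depend only on $d$ and $A$.

Suppose $\Phi(k)\le A$. Then $p_b\ge1/(d+A)$, and $1-R_l\ge\delta_l/(2A)$ for $l\in\mathcal A$. For small $c_*$, \eqref{eq:one} yields
\[
R_l(k+1)=R_l'+\mathcal O(\alpha m(k)),\qquad R_l':=R_l\,\frac{1+\alpha\1_{l\ge j}Y_l}{1+\alpha Y_b}.
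\]
We have $|R_l'-R_l|\le C\alpha R_l$. Since $\E[Y_l\mid\mathcal F_k]=p_l=R_lp_b$,
\[
\E[R_l'-R_l\mid\mathcal F_k]=-\alpha p_bR_l(1-\1_{l\ge j}R_l)+\mathcal O(\alpha^2R_l).
\]
Let $l\in\mathcal A$. For small $c_*$, both $R_l'$ and $R_l(k+1)$ are within $(1-R_l)/2$ of $R_l$. Taylor's formula with $f'=(1-R)^{-2}$ and $f''=2(1-R)^{-3}$ gives
\[
\E[f(R_l')\mid\mathcal F_k]\le f(R_l)\Big(1-\alpha p_b+\frac{C\alpha^2}{\delta^2}\Big),\qquad\delta_l\big|f(R_l(k+1))-f(R_l')\big|\le\frac{C\alpha m(k)}\delta .
\]
Choose $c_*$ so small that $p_b-C\alpha/\delta^2\ge c_*$. Summing over $l\ne b$, we obtain on $\{\Phi(k)\le A\}$
\begin{equation}\label{eq:drift}
\E[\Phi(k+1)\mid\mathcal F_k]\le e^{-\theta\alpha}\Phi(k)+C\alpha m(k)/\delta .
\end{equation}

Let $X(k)=e^{\theta\alpha(k-\tau)}\Phi(k)$. Let $\tau'$ be the first $k\ge\tau$ at which either $X(k)>2\sigma/\epsilon$, or the last expression in \eqref{eq:lockass}, summed up to and including $k$, exceeds $c_*\delta\sigma$. By \eqref{eq:drift}, $\E[X(k\wedge\tau')\mid\mathcal F_\tau]\le\sigma+Cc_*\sigma\le2\sigma$ for $k\ge\tau$. Markov's inequality and $k\to\infty$ show that the event $\{\tau'<\infty,\ X(\tau')>2\sigma/\epsilon\}$ has probability at most $\epsilon$. Outside this event, the third condition in \eqref{eq:lockass} forces $\tau'=\infty$. The last claim follows from $1-p_b\le\sum_{l\ne b}R_l\le\Phi/\delta$.
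\end{proof}

\subsection{Proofs for Subsection \ref{sec:upper} and Section \ref{sec:delay}}

We allow a different gap for each neuron, as this is needed in the lower bound.

\begin{lemma}\label{lem:cascade}
Given $\epsilon\in(0,1)$, there are $c,C,\theta>0$ with the following property. Let $J\le d$. For $j\le J$, let $\delta_j\in(0,1/2]$ satisfy $v_{j,l}(0)\le(1-\delta_j)v_{j,j}(0)$ for all $l>j$, and put $T_j=\alpha_j^{-1}\log(1/\delta_j)$. Assume $\alpha_j\le c\delta_j^2$ for $j\le J$ and $\alpha_jT_{j-1}\le c\delta_j$ for $2\le j\le J$. Then, with probability at least $1-\epsilon$, no weight of the first $J$ neurons is ever pruned and
\begin{equation}\label{eq:cascade}
1-p_{j,j}(k)\le C\delta_j^{-1}e^{-\theta\alpha_jk}\qquad\text{for all }j\le J,\ k\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta=c_*$ be the constant of Lemma~\ref{lem:lock} for $\epsilon/d$ and $L=6d$, and take $C=12d^2/\epsilon$ in \eqref{eq:cascade}. If \eqref{eq:cascade} holds for neuron $i$, if $\eta\ge0$ and if $\eta T_i$ is below a small constant, then
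\begin{equation}\label{eq:sum}
\sum_{k\ge0}e^{\eta k}\big(1-p_{i,i}(k)\big)\le C'T_i .
\end{equation}
Indeed, the bound in \eqref{eq:cascade} drops below one after $\mathcal O(T_i)$ steps. Up to that time the summands are $\mathcal O(1)$. The remaining ones are dominated by a geometric series with sum $\mathcal O(1/\alpha_i)$, because $\eta\le\theta\alpha_i/2$.

The assumptions imply $T_1\le\dots\le T_J$ for $c\le1$. Suppose that \eqref{eq:cascade} holds for all neurons $i<j$. For any fixed $C_1\ge1$ and sufficiently small $c$, \eqref{eq:sum} gives
\[
\alpha_j\sum_{k\ge0}e^{C_1\alpha_jk}m_j(k)\le dC'c\,\delta_j ,
\]
where the left side vanishes for $j=1$. Hence, for small $c$, Lemma~\ref{lem:lock} applies with $\tau=0$, $b=j$, $\delta=\delta_j$ and $\sigma=L$. It proves \eqref{eq:cascade} for neuron $j$ outside a further event of probability $\epsilon/d$. Finally, \eqref{eq:apriori}, \eqref{eq:one} and $Y_{j,l}\ge-1$ give, for suitable constants $C_1,C_2$ and small $c$,
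\[
(1-\alpha_j)^{-k}v_{j,l}(k)\ge\frac12-C_2\alpha_j\sum_{i<k}e^{C_1\alpha_ji}m_j(i)>0 .
\]
So no weight of neuron $j$ is pruned.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
As $v_{j,j}(0)\le3$, we can apply Lemma~\ref{lem:cascade} with $J=d$, $\delta_j=\Delta/3$ for $j<d$, and $\delta_d=1/2$. It remains to note that $\log(3/\Delta)\le3\log(1/\Delta)$ and $\|\p_j-\e_j\|_1=2(1-p_{j,j})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:delay}]
Lemma~\ref{lem:lock} only uses the steps from $\tau$ onwards. We apply it successively to $j=1,\dots,d$ with error probability $\epsilon/d$, $\tau=k_j:=(j-1)K_0$, $b=j$, $\delta=\Delta/3$, $\sigma=L=6d$ and $\theta=\theta_j:=2^{-j}c_*$. Its conclusion is
\[
1-p_{j,j}(k)\le C\Delta^{-1}e^{-\theta_j\alpha(k-k_j)},\qquad k\ge k_j .
\]
If this holds for all earlier neurons, then $m_j(k)\le C\Delta^{-1}e^{-2\theta_j\alpha(K_0+k-k_j)}$ for $k\ge k_j$. The last expression in \eqref{eq:lockass} is then at most $C\Delta^{-1}e^{-2\theta_j\alpha K_0}$. If $\alpha K_0$ is a sufficiently large multiple of $\log(1/\Delta)$, this is below $c_*\delta\sigma$, and the displayed bounds imply the claim.
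\end{proof}

\subsection{Proofs for Subsection \ref{sec:example}}

From now on we fix $j\le d-1$ and study two consecutive neurons. We abbreviate
\[
\x=\v_j,\quad\y=\v_{j+1},\quad\p=\p_j,\quad\q=\p_{j+1},\quad\alpha=\alpha_j,\quad\beta=\frac{\alpha_{j+1}}{\alpha_j},\quad M=\alpha\sum_{k\ge0}e^{\alpha k}m_j(k).
\]
The coordinates of these vectors are $x_l,y_l,p_l,q_l$. Note that $M=0$ if $j=1$. We say that neuron $j+1$ \emph{fails} if $q_{j+1}(k)<3/4$ for all $k$.

Apply \eqref{eq:proj} to the neurons $i<j$ and keep the projection onto $\u_j$. Before pruning is applied, the increment of $y_l$ is
\begin{equation}\label{eq:two}
\alpha\beta\big(\1_{l\ge j}y_lq_l-\kappa x_l+\xi_l\big)+\mathcal O(\alpha\beta V_{j+1}m_j),\qquad\kappa:=\frac{\sum_r\lambda_r^{-2}x_ry_rq_r}{\sum_r\lambda_r^{-2}x_r^2},
\end{equation}
where the $\xi_l(k)$ are martingale differences bounded by $CV_{j+1}(k)$.

The next lemma says that a lead of input $d$ becomes permanent once neuron $j$ has nearly converged.

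\begin{lemma}\label{lem:hand}
Let $j\le d-2$. Given $\epsilon\in(0,1)$ and $L\ge1$, there is $c_\dagger>0$ with the following property. Let $\delta,\sigma\in(0,1/2]$, $\alpha\le c_\dagger$, $\alpha\beta\le c_\dagger\delta^2$ and $\beta\sigma\le c_\dagger\delta$, and let $\tau$ be a bounded stopping time. Outside an event of probability at most $2\epsilon$, the conditions
\[
M\le c_\dagger\sigma,\quad\sum_{l\ne j}x_l(\tau)\le\sigma x_j(\tau),\quad\sum_{l<d}y_l(\tau)\le Ly_d(\tau),\quad\max_{j<l<d}y_l(\tau)\le(1-\delta)y_d(\tau)
\]
imply $\p(k)\to\e_j$, $\q(k)\to\e_d$, and $q_{j+1}(k)<1/2$ for all $k\ge\tau$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:lock} for neuron $j$, with $b=j$, margin $1/2$ and $\theta=c_*$, gives $1-p_j(k)\le(4\sigma/\epsilon)e^{-c_*\alpha(k-\tau)}$. Since $m_{j+1}=m_j+1-p_j$ and $\beta\le1$,
\[
\alpha\beta\sum_{k\ge\tau}e^{c_*\alpha\beta(k-\tau)/2}m_{j+1}(k)\le\beta M+C\beta\sigma\le c_*\delta L
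\]
for small $c_\dagger$. Now apply Lemma~\ref{lem:lock} to neuron $j+1$, with $b=d$, $\theta=c_*/2$ and $L$ in place of $\sigma$. It gives $\q(k)\to\e_d$ and $y_{j+1}(k)<y_d(k)$ for $k\ge\tau$.
\end{proof}

The mean dynamic of the two neurons is
\begin{equation}\label{eq:ode}
\dot x_l=\1_{l\ge j}x_lp_l,\qquad\dot{\hat y}_l=\beta\big(\1_{l\ge j}y_lq_l-\kappa x_l\big),\qquad\y=\hat\y_+,
\end{equation}
where $\p=\x/\|\x\|_1$, $\q=\y/\|\y\|_1$ and $\kappa$ is as in \eqref{eq:two}. We use the argument $t$ for its solution and $k$ for the random dynamic. The vector field is locally Lipschitz where $\x,\y\ne0$, and $\|\dot{\hat\y}\|_1\le C\|\y\|_1$. Hence, for positive initial values, the solution exists for all times, depends continuously on the data, and has $\y(t)\ne0$. In particular $\kappa>0$. If $\beta>0$, a coordinate $\hat y_l$ that reaches zero is therefore negative at all later times.

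\begin{lemma}\label{lem:ode}
Consider a sequence along which $\alpha\to0$, $M=o_\P(1)$, and $\beta$ and the instance converge. Then $(\x,\y)(\lfloor t/\alpha\rfloor)$ converges in probability, uniformly on bounded intervals, to the solution of \eqref{eq:ode} with the limiting data. If $\hat y_l(t)<0$, then $w_{j+1,l}$ is pruned by step $\lfloor t/\alpha\rfloor$ with probability tending to one.
\end{lemma}

\begin{proof}
Let $\mathbf H(\x,\y)$ be the limiting vector field. By \eqref{eq:apriori}, $V_j$ and $V_{j+1}$ stay in a compact subset of $(0,\infty)$ for $k\le T/\alpha$, and $\mathbf H$ is Lipschitz on such regions. Let $\mathbf S(k)$ be $(\x,\y)(0)$ plus the sum of the first $k$ increments, each taken before pruning is applied. By \eqref{eq:proj}, \eqref{eq:two} and Doob's inequality,
\[
\mathbf S(k)=\mathbf S(0)+\alpha\sum_{i<k}\mathbf H(\x(i),\y(i))+o_\P(1),
\]
uniformly in $k\le T/\alpha$. A coordinate of $(\x,\y)$ agrees with the corresponding coordinate of $\mathbf S$ until it is pruned. At that step the latter is non-positive. Afterwards the corresponding coordinate of $\mathbf H$ is non-positive, so that of $\mathbf S$ stays below $o_\P(1)$. Thus $(\x,\y)(k)=\mathbf S(k)_++o_\P(1)$ uniformly, and Gr\"onwall's inequality shows that $\mathbf S(\lfloor t/\alpha\rfloor)\to(\x,\hat\y)(t)$ uniformly in probability. Both claims follow.
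\end{proof}

\begin{lemma}\label{lem:reverse}
Let $j\le d-2$. Given $\lambda_1,\dots,\lambda_{j-1}$ and $\beta,s\in(0,1]$ with $\beta s<1$, there is $h\in(0,1/4]$ with the following property. Let $1+h\ge\lambda_j>\dots>\lambda_d\ge1$, and start \eqref{eq:ode} from
\[
\x(0)=\llambda,\qquad y_l(0)=\lambda_l\ \ (l<j),\qquad y_l(0)=1+s(\lambda_l-1)\ \ (l\ge j).
\]
Then $\p(t)\to\e_j$, $\sup_tq_{j+1}(t)\le1/2$, and at least one of the following holds.
\begin{enumerate}[(a)]
\item $\hat y_{j+1}(t)<0$ for some $t$.
\item There are $t_0,\delta,L>0$ such that $\max_{j\le l<d}y_l(t)\le(1-\delta)y_d(t)$ and $\sum_{l<d}y_l(t)\le Ly_d(t)$ for all $t\ge t_0$.
\end{enumerate}
If $j=1$, then (b) holds.
\end{lemma}

\begin{proof}
For $l\ne j$, the ratio $R=x_l/x_j$ solves $\dot R=-p_jR(1-\1_{l\ge j}R)$. All these ratios decrease, so $p_j$ increases and the ratios tend to zero. This proves $\p(t)\to\e_j$.

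\emph{Step 1: equal firing rates.} Consider the limiting case $\lambda_j=\dots=\lambda_d=1$. The $n=d-j+1\ge3$ coordinates $l\ge j$ then have common values $x,\hat y,y,p,q$, and $q\le1/3$. Suppose that $\hat y$ reaches zero, which is impossible for $j=1$. Then $\hat y(t_0)<0$ for some $t_0$. By continuity, (a) holds for small $h$, with $q_{j+1}\le1/2$ up to time $t_0$ and $q_{j+1}=0$ afterwards. We may thus assume that $y(t)>0$ for all $t$. We claim that
\begin{equation}\label{eq:claims}
q\le p\qquad\text{and}\qquad\int_0^\infty\mu\,\mathrm dt=\infty,\quad\text{where }\mu:=\kappa x/y .
\end{equation}

For $l<j$ we have $x_l=\lambda_l$ and $\hat y_l=\lambda_lz$, where $z(t)=1-\beta\int_0^t\kappa\le1$. With $F=\sum_{l<j}\lambda_l$, it follows that $1/p=n+F/x$ and $1/q=n+Fz_+/y$. For $r=y/x$ we get $p-q=pqF(z_+-r)/y$ and $\dot r=r(\beta q-p)-\beta\kappa$. Therefore
\[
\frac{\mathrm d}{\mathrm dt}(z-r)=r(p-\beta q)\ge r(p-q)\ge\frac{pqF}{x}(z-r).
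\]
As $z(0)=r(0)$, this gives $z\ge r$ and hence $q\le p$.

Next, $x\ge1$ implies $\mu\ge qnx^2/(nx^2+j-1)\ge q/d$. If $\int\mu$ were finite, then $\dot y/y=\beta(q-\mu)$ would keep $y$ bounded away from zero. The same would hold for $q\ge(n+F/y)^{-1}$ and hence for $\mu$, a contradiction. This proves \eqref{eq:claims}.

\emph{Step 2: the order is reversed.} Return to distinct firing rates. For $j\le l<d$, put $X_l=(x_l-x_d)/(\lambda_l-\lambda_d)$ and $E_l=(y_l-y_d)/(\lambda_l-\lambda_d)$. Then $X_l(0)=1$, $E_l(0)=s$ and
\begin{equation}\label{eq:divided}
\dot X_l=(p_l+p_d)X_l,\qquad\dot E_l=\beta\big((q_l+q_d)E_l-\kappa X_l\big),
\end{equation}
the second equation being valid while $y_l,y_d>0$. In particular, $x_l>x_d$ at all times. As $h\to0$, the coefficients converge locally uniformly to those of Step 1. So $X_l\to x^2$ and $E_l\to E$, where
\begin{equation}\label{eq:E}
\dot E=\beta(2qE-\kappa x^2),\qquad E(0)=s .
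\end{equation}
Using $\dot x/x=p$ and $\dot y/y=\beta(q-\mu)$, we find for $U=1-E/(xy)$ that
\[
\dot U=(p-\beta q)(1-U)+\beta\mu U,\qquad U(0)=1-s .
\]
Suppose that $U\le1$ at all times. By \eqref{eq:claims}, $U(t)\exp(-\beta\int_0^t\mu)$ is then non-decreasing. It is positive for $t>0$, because either $U(0)>0$, or $U(0)=0$, $\beta<1$ and $\dot U(0)>0$. Hence $U\to\infty$ by \eqref{eq:claims}, a contradiction. So $E(t_0)<0$ for some $t_0$. For small $h$, it follows that $0<y_l(t_0)<y_d(t_0)$ for $j\le l<d$, and that $q_{j+1}\le1/2$ on $[0,t_0]$.

\emph{Step 3: the reversal persists.} Let $j\le l<d$. While $R=y_l/y_d$ lies in $(0,1)$,
\[
\dot R=\beta\Big(R(q_l-q_d)-\frac{\kappa(x_l-Rx_d)}{y_d}\Big)\le0 .
\]
Thus these ratios are non-increasing after $t_0$ as long as $y_d>0$. If $y_d$ reaches zero, all $y_l$ with $l\ge j$ vanish from then on. In either case $y_{j+1}\le y_d$, and so $q_{j+1}\le1/2$, after $t_0$. For $j=1$ the coordinate $y_d$ cannot vanish, and (b) follows. If $j>1$ and (a) fails, then $y_d>y_{j+1}>0$ after $t_0$, and $y_d-y_{j+1}$ is non-decreasing by \eqref{eq:divided}. So $y_d$ is bounded away from zero. As the $y_l$ with $l<j$ are non-increasing, (b) holds.
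\end{proof}

\begin{proposition}\label{prop:large}
Fix an instance whose firing rates and initial values $\x(0),\y(0)$ are as in Lemma~\ref{lem:reverse} for the parameters $\beta_0,s$. If $\alpha\to0$, $\beta\to\beta_0$ and $M=o_\P(1)$, then neuron $j+1$ fails with probability tending to one. In case (b), also $\P(\p(k)\to\e_j,\ \q(k)\to\e_d)\to1$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:ode}, $q_{j+1}(k)\le1/2+o_\P(1)$ uniformly in $k\le T/\alpha$, for every fixed $T$. In case (a), for suitable $T$, the weight $w_{j+1,j+1}$ is pruned by that time with probability tending to one. In case (b) we may assume $\delta\le1\le L$. Fix $\epsilon$, take $c_\dagger$ from Lemma~\ref{lem:hand} for $\epsilon$ and $2L$, and put $\sigma=\min(1/2,c_\dagger\delta/2)$. Choose $T\ge t_0$ such that the mean dynamic satisfies $\sum_{l\ne j}x_l(T)\le\sigma x_j(T)/2$. By Lemma~\ref{lem:ode}, the conditions of Lemma~\ref{lem:hand}, with $\delta/2$, $2L$ and $\tau=\lfloor T/\alpha\rfloor$, hold with probability tending to one. Since $\epsilon$ is arbitrary, the claims follow.
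\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Apply Lemma~\ref{lem:reverse} and Proposition~\ref{prop:large} with $j=1$ and $s=1$.
\end{proof}

\subsection{Proofs for Subsection \ref{sec:lower}}\label{app:lower}

To treat small ratios $\beta$, we have to follow neuron $j$ while it separates nearly tied inputs. This takes longer than the times covered by Lemma~\ref{lem:ode}. We use that all relative gaps $g_l=x_j/x_l-1$, $l>j$, grow at the same rate.

\begin{lemma}\label{lem:escape}
Let $j<n\le d$. Consider a sequence along which $h\to0$, $\alpha=o(h^2)$ and $M=o_\P(h)$. Assume $g_l(0)/h\to l-j$ for $j\le l\le n$, and $\limsup x_l(0)/x_j(0)<1$ for $l>n$. Put
\[
a(k)=h\prod_{i<k}\big(1+\alpha p_j(i)\big),\qquad\tau=\min\{k:a(k)\ge G\}.
\]
Given $\epsilon\in(0,1)$, there are $c_0,C_0>0$ such that, for every fixed $G\ge3$, with probability at least $1-\epsilon-o(1)$:
\begin{enumerate}[(i)]
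\item $p_j(k)\ge c_0$ and $\sum_{l\notin\{j,\dots,n\}}x_l(k)/x_j(k)\le C_0e^{-c_0\alpha k}$ for all $k$;
\item $\log(1/h)\le\alpha\tau\le C_0\log(1/h)$;
\item $|g_l(k)/a(k)-(l-j)|\le1/4$ for all $j\le l\le n$ and $k\le\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:lock} at time $0$ with $b=j$, $\delta=h/2$ and $\sigma=L=6d$. The coefficients $1-R_l(0)$ in $\Phi$ are bounded away from zero for $l>n$, which gives (i). As long as $p_j\ge c_0$, we have $he^{c_0\alpha k/2}\le a(k)\le he^{\alpha k}$. Since $G\le1/h$ eventually, (ii) follows after enlarging $C_0$.

Let $\tau'$ be the first $k$ at which $k=\tau$, or $p_j(k)<c_0$, or an inequality in (iii) is violated. Let $k<\tau'$ and $j<l\le n$. Then $0\le g_l\le dG$, so $x_j$ and $x_l$ are comparable with $V_j$. By \eqref{eq:one} and the identity $(1+g_l)(p_j-p_l)=p_jg_l$,
\[
g_l(k+1)=\big(1+\alpha p_j(k)\big)g_l(k)+\alpha\zeta_l(k)+\mathcal O\big(\alpha^2+\alpha m_j(k)\big),
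\]
with bounded martingale differences $\zeta_l$. The bounds here may depend on $G$. Divide by $a(k+1)$, which is $\mathcal F_k$-measurable and at least $he^{c_0\alpha k/2}$, and sum over $k$. The stopped martingale has variance $\mathcal O(\alpha/h^2)$, and the remainders add up to $\mathcal O((\alpha+M)/h)$. Doob's inequality yields
\[
\max_{k\le\tau'}\Big|\frac{g_l(k)}{a(k)}-\frac{g_l(0)}h\Big|=o_\P(1).
\]
With probability tending to one, no inequality in (iii) is therefore violated at $\tau'$. If (i) holds as well, then $\tau'=\tau$.
\end{proof}

\begin{proposition}\label{prop:small}
In the setting of Lemma~\ref{lem:escape}, let $j\le d-2$ and $n\in\{d-1,d\}$. Put $\Lambda=1$ if $n=d$, and $\Lambda=\log(1/h)$ if $n=d-1$. Assume $\w_{j+1}(0)=\ones$ and
\[
\beta\log(1/h)\to0,\qquad\alpha=o(\beta),\qquad\lambda_j-\lambda_d=o(\beta\Lambda).
\]
Then neuron $j+1$ fails with probability tending to one.
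\end{proposition}

\begin{proof}
Fix $\epsilon$. We choose $G$ at the end, and the constants below do not depend on it. Let $N=\lfloor C_0\log(1/h)/\alpha\rfloor$. Since $\alpha\beta N\to0$, \eqref{eq:apriori} gives $\y(k)=\llambda+o(1)$ uniformly in $k\le N$. For these $k$, no weight of neuron $j+1$ is pruned and $q_{j+1}(k)\le1/3+o(1)$. All products $y_rq_r$ are of order one, so the definition of $\kappa$ also gives $c\le\kappa V_j\le C$.

Let $j<l<d$ and $D=y_d-y_l$. By \eqref{eq:two}, for $k<N$,
\[
D(k+1)=\big(1+\alpha\beta(q_l+q_d)\big)D(k)+\alpha\beta\kappa V_j(p_l-p_d)+\alpha\beta(\xi_d-\xi_l)+\mathcal O(\alpha\beta m_j).
\]
The predictable products $\Pi(k)=\prod_{i<k}(1+\alpha\beta(q_l(i)+q_d(i)))$ eventually lie in $[1,2]$. Divide by $\Pi(k+1)$, sum, and apply Doob's inequality. On the event of Lemma~\ref{lem:escape}, where $\tau\le N$, we obtain
\begin{equation}\label{eq:bias}
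\frac{D(\tau)}{\Pi(\tau)}=\lambda_d-\lambda_l+\beta\Sigma+\mathcal O_\P\big(\alpha\beta\sqrt N+\beta M\big),\qquad\Sigma:=\alpha\sum_{k<\tau}\frac{\kappa V_j(p_l-p_d)}{\Pi(k+1)}.
\end{equation}
The error is $o_\P(\beta)$, because $\alpha^2N\le C_0\alpha\log(1/h)\to0$. We claim that $\Sigma\ge c\Lambda$.

If $n=d$, then (iii) gives $g_d-g_l\ge a/2$, so that
\[
p_l-p_d=\frac{p_j(g_d-g_l)}{(1+g_l)(1+g_d)}\ge0\qquad\text{for all }k<\tau .
\]
When $a(k)\in[1,3)$, this difference is at least $c_0/(18d^2)$. There are at least $(\log3-\alpha)/\alpha\ge1/\alpha$ such steps, and the claim follows. If $n=d-1$, then $a(k)\le1$, and hence $p_l\ge c_0/d$, for all $k<\log(1/h)/\alpha$. On the other hand, $\alpha\sum_kp_d(k)\le C$ by (i). Thus $\Sigma\ge c\log(1/h)-C$, which again proves the claim.

By \eqref{eq:bias}, with probability at least $1-\epsilon-o(1)$,
\[
\max_{j<l<d}y_l(\tau)\le(1-\delta)y_d(\tau),\qquad\delta:=c_1\beta\Lambda,
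\]
for a constant $c_1>0$. We also have $\sum_{l<d}y_l(\tau)\le3d\,y_d(\tau)$. By (i)--(iii), $\sum_{l\ne j}x_l(\tau)/x_j(\tau)\le\sigma:=2d/G$ eventually. Take $c_\dagger$ from Lemma~\ref{lem:hand} with $L=3d$, and choose $G$ so large that $\sigma\le\min(1/2,c_\dagger c_1)$. Then $\beta\sigma\le c_\dagger\delta$ and $\alpha\beta=o(\delta^2)$. Lemma~\ref{lem:hand}, applied at $\tau\wedge N$, shows that neuron $j+1$ fails with probability at least $1-3\epsilon-o(1)$.
\end{proof}

The last ingredient is the constraint that the noise imposes on the first neuron.

\begin{lemma}\label{lem:noise}
Let all initial weights equal $1$. Let $\lambda_1=2$ and $\lambda_2=2-\Delta$, and fix $3/2\ge\lambda_3>\dots>\lambda_d\ge1$. If $\Delta\to0$ and $\alpha_1/\Delta^2\to\infty$, then $\limsup\,\sup_k\P(p_{1,1}(k)\ge3/4)\le0.6$.
\end{lemma}

\begin{proof}
Take $j=1$. Passing to subsequences, we may assume that $\alpha$ and $\beta$ converge.

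Suppose that $\lim\alpha>0$. The Markov chain $\x$ has a transition kernel that does not involve $\llambda$ and commutes with permutations of the coordinates. The law of $\x(1)$ is a mixture of uniform distributions on boxes with sides of order one. Exchanging $x_1(0)$ and $x_2(0)$ changes their corners and the mixture weights by $\mathcal O(\Delta)$. For every $k\ge1$, the law of $\x(k)$ is therefore within total variation distance $\mathcal O(\Delta)$ of its image under this exchange. The events $\{p_1(k)\ge3/4\}$ and $\{p_2(k)\ge3/4\}$ are disjoint, so the first has probability at most $1/2+\mathcal O(\Delta)$. For $k=0$ it is empty.

Suppose that $\alpha\to0$. The limit in Lemma~\ref{lem:ode} satisfies $x_1(t)=x_2(t)\ge2e^{t/d}$ and $x_l(t)\le\frac34x_2(t)$ for $l\ge3$. Let $\Pi(k)=\prod_{i<k}(1+\alpha(p_1(i)+p_2(i)))$, so that $\Pi(\lfloor t/\alpha\rfloor)\to x_1(t)^2/4$. We have the exact identity
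\[
\frac{x_1(k)-x_2(k)}{\Pi(k)}=\Delta+\alpha\sum_{i<k}\frac{\zeta(i)}{\Pi(i+1)},\qquad\zeta=x_1(Y_{1,1}-p_1)-x_2(Y_{1,2}-p_2).
\]
The conditional variance of $\zeta$ is a continuous function of $\x$ and is at least $(x_1^2+x_2^2)/3$. Fix $T\ge1$, put $\tau=\lfloor T/\alpha\rfloor$ and divide the identity by $\sqrt\alpha$. Up to time $\tau$, the martingale increments are uniformly $\mathcal O(\sqrt\alpha)$, and the sum of their conditional variances converges in probability to a constant $\varsigma_T^2\ge\varsigma_1^2>0$. Under these two conditions, the martingale central limit theorem \citep[Corollary 3.1]{HallHeyde} gives convergence in law to $\mathcal N(0,\varsigma_T^2)$. As $\Delta=o(\sqrt\alpha)$, the variable $\alpha^{-1/2}(x_1(\tau)/x_2(\tau)-1)$ is asymptotically centred normal with standard deviation at least $\varsigma_1e^{T/d}/2$.

Take $c_*$ from Lemma~\ref{lem:lock} for $\epsilon=0.05$ and $L=d$, and put $\delta=\sqrt{\alpha/c_*}$. For large $T$, the event $\{x_1(\tau)\le(1-\delta)x_2(\tau)\}$ has limiting probability at least $0.45$. Lemma~\ref{lem:lock} with $b=2$ and $\sigma=d$ shows that, with probability at least $0.4-o(1)$, we have $x_1(k)<x_2(k)$ for all $k\ge\tau$. Before time $\tau$, $p_1\le1/2+o_\P(1)$ uniformly.
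\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We treat both parts together, with $\rho=0$ in part (b). If $\aalpha$ does not sort every instance, then $K=\infty$. It therefore suffices to prove the asserted orders along an arbitrary sequence $\Delta\to0$ with learning rates that sort all of $\mathcal C(\Delta,\rho)$. Lemma~\ref{lem:noise} gives $\alpha_1=\mathcal O(\Delta^2)$.

\emph{Step 1: test instances.} For a given $j\le d-1$, all instances below have
\[
\lambda_l=2-\frac{l-1}{2d}\quad(l<j),\qquad\lambda_j\le\frac54 ,
\]
and initial weights equal to $1$ unless stated otherwise. Suppose that $\alpha_{i+1}/\alpha_i=\mathcal O(\Delta)$ for all $i<j$. For $j\ge2$ and every $\epsilon$, the assumptions of Lemma~\ref{lem:cascade} then eventually hold with $J=j-1$ and $\delta_i=1/(4d)$. By \eqref{eq:sum}, $M\le C\alpha_jT_{j-1}$ with probability at least $1-\epsilon$. For $j=1$ we have $M=0$. In both cases,
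\begin{equation}\label{eq:M}
M=\mathcal O_\P(\Delta)\qquad\text{and}\qquad\alpha=\mathcal O(\Delta^2).
\end{equation}

\emph{Step 2: $\alpha_{j+1}/\alpha_j=\mathcal O(\Delta)$ for $j\le d-2$.} We use induction on $j$, so that \eqref{eq:M} is available. If the claim is false, then $\beta/\Delta\to\infty$ and $\beta\to\beta_0\in[0,1]$ along a subsequence.

Let $\beta_0>0$. If $\beta_0<1$, put $s=1$. If $\beta_0=1$, we are in part (a) and put $s=1/2$. Fix firing rates and $\y(0)$ as in Lemma~\ref{lem:reverse}, with $h\le\rho$ if $s=1/2$. The weights $y_l(0)/\lambda_l$ equal $1$ if $s=1$ and are within $h$ of $1$ otherwise. So this fixed instance belongs to $\mathcal C(\Delta,\rho)$ for small $\Delta$. By Proposition~\ref{prop:large} it is eventually not sorted, a contradiction.

Let $\beta_0=0$. Put $h=\max(\sqrt{\beta\Delta},\beta^2)$ and $\lambda_l=1+(d-l)h$ for $l\ge j$. Then
\[
\Delta=o(h),\qquad h=o(\beta),\qquad\beta\log(1/h)\to0 .
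\]
The instance eventually belongs to $\mathcal C(\Delta,0)$. By \eqref{eq:M}, Proposition~\ref{prop:small} applies with $n=d$ and gives a contradiction.

\emph{Step 3: the logarithm in part (a).} Let $j\le d-2$ and suppose that $\beta\log(1/\Delta)/\Delta\to\infty$ along a subsequence. Put $h=\sqrt\Delta$ and $\lambda_l=1+(d-l)\Delta$ for $l\ge j$. For $j\le l<d$, choose the initial weights of neuron $j$ such that
\[
x_l(0)=(1+\rho/2)\big(1+(d-l)h\big).
\]
This instance eventually belongs to $\mathcal C(\Delta,\rho)$, and $x_d(0)/x_j(0)\le1/(1+\rho/2)$. By Step 2, $\beta\log(1/h)\to0$. Also $\alpha=o(\beta)$ and $\lambda_j-\lambda_d\le d\Delta=o(\beta\log(1/h))$. Hence Proposition~\ref{prop:small} applies with $n=d-1$ and gives a contradiction.

\emph{Step 4: the sorting time.} Take $j=d-1$, $h=\sqrt\Delta$, $\lambda_{d-1}=1+h$ and $\lambda_d=1$. By Steps 1 and 2, Lemma~\ref{lem:escape} applies with $n=d$, $G=3$ and $\epsilon=1/4$. On its event, for all $k\le\log(1/h)/\alpha_{d-1}$, we have $a(k)\le1$ and $g_d(k)\le5/4$, so that
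\[
p_{d-1,d-1}(k)\le\frac{1+g_d(k)}{2+g_d(k)}\le\frac9{13}<\frac34 .
\]
Consequently, $K\ge\log(1/\Delta)/(2\alpha_{d-1})$ eventually. Multiplying the bound on $\alpha_1$ by the $d-2$ bounds on the ratios gives $\alpha_{d-1}=\mathcal O(\Delta^d/\log^{d-2}(1/\Delta))$ in part (a), and $\alpha_{d-1}=\mathcal O(\Delta^d)$ in part (b). This completes the proof.
\end{proof}

\end{document}
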